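# Learning Latent Dirichlet Allocation to Near-Optimal Perplexity from Polylogarithmically Many Words per Topic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of learning Latent Dirichlet Allocation (LDA) from documents generated by the model, with success measured by held-out perplexity. The topics and the Dirichlet hyperparameters are arbitrary and unknown. Our one restriction is on length: documents must contain slightly more than logarithmically many words for each topic that they use, on average. Under this restriction we give a polynomial-time approximation scheme. Given a bound $T$ on the number of topics and a fixed $\epsilon>0$, it returns an LDA model whose number of topics exceeds $T$ by at most a doubly logarithmic factor. The model's perplexity is within a factor $1+\epsilon$ of that of an oracle that knows the true topics and each document's topic distribution. A simple online inference rule attains the same bound. Finally, for this benchmark and polynomially related parameters, we show that the length restriction is necessary up to a doubly logarithmic factor.

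## 1 Introduction

Since the introduction of Latent Dirichlet Allocation (LDA), the standard way to evaluate a learned topic model has been its perplexity on held-out documents [Blei et al., 2003]. In this paper we ask whether nearly optimal perplexity can be reached in polynomial time when nothing is assumed about the topics or the prior.

There are reasons to expect otherwise. The usual learning algorithms perform inference in their inner loop. Sontag and Roy [2011] showed that several inference problems in LDA are NP-hard, and their exact algorithm has the number of topics per document in its exponent. They left open the complexity of learning the topics, and suggested that greedy selection might be useful for it. Maximum likelihood estimation on a worst-case corpus was later shown to be NP-hard [Arora et al., 2012].

Known polynomial-time learning algorithms restrict the topics. They require anchor words [Arora et al., 2012, 2013], a well-conditioned topic matrix [Anandkumar et al., 2012], or similar structure [Awasthi and Risteski, 2015]. Algorithms for arbitrary topics use a number of documents that is exponential in the number of topics [Rabani et al., 2014; Li et al., 2015]. All of these methods try to recover the latent parameters, which is more than prediction requires.

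We show that prediction needs none of this structure. Suppose that the corpus is drawn from an LDA model and that documents have slightly more than logarithmically many words per topic used. Then the perplexity can be brought within any fixed factor $1+\epsilon$ of the optimum in polynomial time. The topics may be linearly dependent and may outnumber the words of the vocabulary. The exponent of the running time depends neither on the hyperparameters nor on the number of topics per document.

The main obstacle is a prior under which each document mixes many topics. Our method uses moments of logarithmic order, and estimating them directly costs a factor of about $\sum_t\alpha_t$ for each order. However, a topic matters for prediction only on the words where it stands out from the corpus average. If we knew those words, we could discard the others, and the remaining text would behave like a mixture of a constant number of topics. We find the words and the topic together, doubling the order of the moments in each round. This yields a polynomial-size list of candidate topics, from which a greedy algorithm selects the model.

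## 2 Learning for held-out perplexity

Let $\psi_1,\dots,\psi_T$ be distributions on a vocabulary $[V]$, and let $\alpha_1,\dots,\alpha_T>0$. To generate a document $\mathbf w=(w_1,\dots,w_N)$, draw $\theta\sim\mathrm{Dir}(\alpha)$. Then, for each word independently, draw a topic $z_i\sim\theta$ and a word $w_i\sim\psi_{z_i}$. Given $\theta$, the words are independent with distribution $\mu=\sum_t\theta_t\psi_t$. We write

$$A=\sum_t\alpha_t,\qquad a_t=\alpha_t/A,\qquad \tau=\mathbb E\,|\{z_1,\dots,z_N\}|,\qquad L=\log(TVN).$$

Thus $\tau$ is the expected number of topics in a document. Word $i+1$ introduces a new topic with probability at most $A/(A+i)$, so $1\le\tau\le 1+A\log(1+N/A)$. The learner receives independent documents, together with $V\ge2$ and $T\ge2$. An upper bound on the number of topics serves equally well as $T$.

The *perplexity* of a distribution $P$ on $[V]^N$ is $\exp(-\frac1N\mathbb E\log P(\mathbf w))$, where $\mathbf w$ is a fresh document. An oracle that knows $\mu$ achieves

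$$\mathrm{OPT}=\exp\Big(-\mathbb E\sum_x\mu(x)\log\mu(x)\Big).$$

Conditioning on $\theta$ shows that every $P$, including the true model, has perplexity at least $\mathrm{OPT}$.

**Theorem 1.** *There is an absolute constant $C$ and an algorithm with the following property. Let $0<\epsilon\le1/2$, and let the documents be drawn from any LDA model for which*

$$N\ \ge\ C\epsilon^{-3}\,\tau L\log(L/\epsilon).\tag{1}$$

*The algorithm uses $(VN)^{O(1)}\,T^{O(\epsilon^{-1}\log(1/\epsilon))}$ documents and time, and returns $M=O(\epsilon^{-1}T\log(L/\epsilon))$ topics. With probability at least $0.9$, both of the following have perplexity at most $(1+\epsilon)\mathrm{OPT}$:*

1. *the LDA model with these topics and all hyperparameters equal to $1/M$;*
2. *an online rule that predicts each word by a mixture of these topics, using $O(M)$ operations per word.*

The second item also solves an inference problem. The excess log-loss of the online rule is the average KL divergence from $\mu$ to its predictions. By convexity, the average $\hat\mu$ of its predictions satisfies $\mathbb E\,\mathrm{KL}(\mu\|\hat\mu)\le\epsilon$.

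### 2.1 Short documents do not suffice

The length condition is close to necessary for competing with the oracle, even when the model is known.

**Theorem 2.** *Let $V=T$, let $\psi_t$ be the point mass on word $t$, and let $\alpha_t=\alpha\ge1/T$ for all $t$. Then every distribution on documents has perplexity at least $\mathrm{OPT}\cdot\exp\big(\tau(\log(1/\alpha)-2)/N\big)$.*

*Proof.* The best distribution is the true one. Its total log-loss exceeds the oracle's by $\sum_{i=0}^{N-1}\mathbb E\,\mathrm{KL}(\theta\,\|\,m^i)$, where $m^i=\mathbb E[\theta\mid w_1,\dots,w_i]$. Write each divergence as a sum of the nonnegative terms $\theta_t\log(\theta_t/m^i_t)-\theta_t+m^i_t$.

If $t$ has not appeared among the first $i$ words, then $\theta_t$ has posterior $\mathrm{Beta}(\alpha,A+i-\alpha)$. With $\digamma$ denoting the digamma function, its term has conditional mean

$$m^i_t\Big(\digamma(\alpha+1)-\digamma(A+i+1)+\log\frac{A+i}{\alpha}\Big)\ \ge\ m^i_t\big(\log(1/\alpha)-2\big).$$

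Here we used $\digamma(\alpha+1)>-1$ and $\digamma(s+1)\le\log(2s)$ for $s\ge1$. The sum of $m^i_t$ over all $i$ and all unseen $t$ has expectation $\tau$. □

For $\alpha=T^{-1/2}$ and large $T$, a factor $1+\epsilon$ therefore requires $N=\Omega(\epsilon^{-1}\tau\log T)$. For fixed $\epsilon$ and $N\le T^{O(1)}$, this matches (1) up to a factor $O(\log\log T)$.

### 2.2 Conventions

Put $\delta=c\epsilon$ for a small absolute constant $c$, and choose $C$ so that (1) implies

$$\tau\le\tau':=\frac{\delta^3N}{L\log(L/\delta)}.\tag{2}$$

A quantity is *affordable* if it is at most $(VN)^{O(1)}T^{O(\delta^{-1}\log(1/\delta))}$. This includes $\delta^{-n}$ for $n=O(\delta^{-1}\log T)$. A topic is *heavy* if $a_t\ge1/(TN)$.

Operations on vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{q,P}$ for the norm of $L^q(P)$. For nonnegative vectors, $|f|$ is the total mass, and

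$$D(f\|g)=\sum_x\Big(f(x)\log\frac{f(x)}{g(x)}-f(x)+g(x)\Big).$$

Each summand lies between $0$ and $(f(x)-g(x))^2/g(x)$. The log-sum inequality gives $D(\sum_if_i\|\sum_ig_i)\le\sum_iD(f_i\|g_i)$.

Let $\hat p$ be the average of the uniform distribution and the empirical distribution of the first words of $V^{O(1)}$ documents. With probability $0.99$ every empirical frequency is accurate to $1/V$, and then

$$\hat p\ge\tfrac12\mathbb E\mu,\qquad \hat p\ge 1/(2V).$$

We assume this from now on. "With high probability" means that the failure probability can be made $e^{-s}$ at a cost polynomial in $s$. We count arithmetic operations, and treat eigendecompositions and linear programs as polynomial-time primitives.

## 3 Finding candidate topics

In this section we construct a list that contains, for every heavy topic, an approximation to the part of that topic which stands out from the corpus average. We assume $A\le N$. The other case is easier and is handled in Section 4.1.

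Add a dummy word $*$, let $\Omega=[V]\cup\{*\}$, and let $v_t$ give mass $1/2$ to $*$ and mass $\psi_t(x)/2$ to each $x\in[V]$. The dummy word ensures that the part of $v_t$ we look for has mass at least $1/2$.

### 3.1 Thinning makes high moments accessible

A *thinning* is a function $h:\Omega\to(0,1]$ with $h(*)=1$. Its *load* is $\sum_t\alpha_t\langle h,\psi_t\rangle$. A *query* of order $k$ and tolerance $\eta\le1$ specifies a thinning $h$ and a function $f:\Omega^k\to[-1,1]$. It asks for

$$\sum_ta_t\big\langle(hv_t)^{\otimes k},f\big\rangle$$

to within $\eta$. The next lemma shows that the cost of a query is governed by the load, however large $A$ is.

**Lemma 3.** *Suppose that $A,k\le N$ and that $h$ has load at most $m$. Put $W=k(2e(m+6))^k$. Given a number $\hat A\in[A,A+\eta/(4kW)]$, the query can be answered with high probability using $\mathrm{poly}(W/\eta)$ documents and evaluations of $f$.*

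*Proof.* Declare each position to be $*$ independently with probability $1/2$. This reduces the problem to the same one with $\psi_t$ in place of $v_t$ and order at most $k$.

Let $X=\sum_tg_t\psi_t$, where the $g_t\sim\mathrm{Gamma}(\alpha_t)$ are independent. Then $X$ is distributed as $\mu$ times an independent $\mathrm{Gamma}(A)$ variable, and $\mathbb Ee^{\langle u,X\rangle}=\prod_t(1-\langle u,\psi_t\rangle)^{-\alpha_t}$ for small $u$. Write $(A)_j=A(A+1)\cdots(A+j-1)$ and $c_j=(A)_j/j!$. Taking logarithms and comparing terms of degree $k$ gives

$$\sum_ta_t(h\psi_t)^{\otimes k}=\frac kA\sum_{k_1+\dots+k_l=k}\frac{(-1)^{l-1}}{l}\ \mathrm{Sym}\bigotimes_{i=1}^l c_{k_i}\mathbb E(h\mu)^{\otimes k_i}.\tag{3}$$

The sum is over the $2^{k-1}$ compositions of $k$ into positive parts, and $\mathrm{Sym}$ averages over permutations of the positions.

To estimate $c_j\mathbb E(h\mu)^{\otimes j}$, take $j$ disjoint blocks of $\ell=\lfloor N/j\rfloor$ words from one document. Let $Z_i$ be the mean of $h$ over block $i$. Select one word from each block with probability proportional to $h$, and give the resulting tuple the weight $c_j\prod_iZ_i$. This weighted point mass is unbiased.

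Put $y=\langle h,\mu\rangle$. Given $\theta$, the $Z_i$ are independent and $\mathbb E[Z_i^2\mid\theta]\le(y+1/\ell)^2$. The $i$th cumulant of $\langle h,X\rangle$ is nonnegative and at most $(i-1)!\,m$, the corresponding cumulant of $\mathrm{Gamma}(m)$. Hence $(A)_{2j}\mathbb Ey^{2j}\le(m)_{2j}$. Since $(A)_j^2\le(A)_{2j}$ and $A+j\le2N$,

$$(A)_j^{1/j}\,(\mathbb Ey^{2j})^{1/(2j)}\le m+2j,\qquad (A)_j^{1/j}/\ell\le4j.$$

By Minkowski's inequality, the weight has $L^2$ norm at most $(m+6j)^j/j!\le(e(m+6))^j$.

Now sample a composition in (3) uniformly, use an independent document for each factor, and permute the resulting words at random. The weight of this tuple is

$$\pm\,2^{k-1}(k/l)\,\pi(A)\prod Z,\qquad \pi(A)=A^{-1}\prod_ic_{k_i}.$$

Here $\pi$ is a polynomial with nonnegative coefficients and degree less than $k$, and $\pi(1)=1$. The weight has $L^2$ norm at most $W$. For $A\ge1$ this follows from the previous paragraph. For $A<1$ it follows from $\pi(A)\le1$ and $Z\le1$.

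If $\hat A=A+\zeta$ with $0\le k\zeta\le1$, then $0\le\pi(\hat A)-\pi(A)\le2k\zeta\,\pi(\max(A,1))$. Using $\hat A$ therefore changes the weight by at most $2k\zeta W\le\eta/2$ in $L^2$. A median of means of the weight times $f$ answers the query. □

### 3.2 Learning the span of the topic powers

Let $\mathcal H$ be a list of thinnings and $\mathcal R$ a list of strictly positive distributions on $\Omega$, which we call *references*. Suppose that both lists have length at most $S$, and define on $\Omega^n$

$$H=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}h^{\otimes n},\qquad P_0=\frac1{|\mathcal R|}\sum_{r\in\mathcal R}r^{\otimes n}.$$

Given $B\ge1$, a heavy topic $t$ is *tame* if for every $h\in\mathcal H$ there is an $r\in\mathcal R$ with $\|hv_t/r\|_{4,r}^n\le B$. The next lemma approximates all tame topics in one space, whose dimension does not depend on $S$ or $B$.

**Lemma 4.** *For $0<\eta<1$, one can compute a function $F:\Omega^n\to\mathbb R^T$ such that, with high probability, every tame $t$ has a vector $c$ with*

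$$\big\|Hv_t^{\otimes n}-(c\cdot F)P_0\big\|_1\le\eta.$$

*The algorithm makes queries of order at most $2n$, with thinnings $\max(h,h')$ for $h,h'\in\mathcal H$. Its running time, its inverse tolerances, the time to evaluate $F$, and the bounds on $\sup\|F\|$ and $\|c\|$ are polynomial in $T,V,N,n,S,B,1/\eta$.*

*Proof.* We describe a compression step, and then use it in two ways.

*Compression.* Let $P$ be a positive distribution on $\Omega^j$. Let $H'$ be either $h^{\otimes j}$ for some $h\in\mathcal H$ or, when $j=n$, the function $H$. Put $U_t=H'v_t^{\otimes j}/P$. Let $G$ be a vector-valued function with $\mathbb E_P\|G\|^2\le d$, and put $y_t=\mathbb E_P[U_tG]$. We find a subspace of dimension at most $T$ that is within $\zeta$ of $y_t$ for every heavy $t$ with $\|U_t\|_{4,P}\le SB$.

Replace $G$ by zero wherever $\|G\|>\Gamma$, and call the resulting means $\bar y_t$. For the topics in question, the inequalities of Hölder and Markov give

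$$\|y_t-\bar y_t\|\le SB\,d^{1/2}(d/\Gamma^2)^{1/4},$$

which is at most $\zeta/2$ for polynomial $\Gamma$.

The matrix $Y=\sum_sa_s\bar y_s\bar y_s^\top$, summed over *all* topics, is positive semidefinite of rank at most $T$. Its entries are $\Gamma^2$ times averages of queries of order $2j$, since the ratios $h/\max(h,h')$ and $h'/\max(h,h')$ can be absorbed into the test function. Compute a symmetric estimate of $Y$ with operator norm error at most $\zeta'=\zeta^2/(8TN)$. Keep the span of its top $T$ eigenvectors, or the whole space if its dimension is smaller.

By Weyl's inequality, the quadratic form of $Y$ is at most $2\zeta'$ on unit vectors orthogonal to this subspace. Since $Y\succeq a_t\bar y_t\bar y_t^\top$, the subspace is within $\sqrt{2\zeta'/a_t}\le\zeta/2$ of $\bar y_t$. Truncation may distort the other topics badly, but it cannot increase the rank.

*One pair $(h,r)$.* Put $u_t=hv_t/r$. Starting from $F_0=1$, we construct functions $F_j$ on $\Omega^j$ with at most $T$ coordinates, orthonormal in $L^2(r^{\otimes j})$. Let $e_x$ be the standard basis vector for $x\in\Omega$. The function

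$$G(w,x)=F_{j-1}(w)\otimes e_x/\sqrt{r(x)}$$

has at most $T|\Omega|$ orthonormal coordinates. Apply compression with $P=r^{\otimes j}$ and $H'=h^{\otimes j}$. Let $F_j$ consist of the inner products of $G$ with an orthonormal basis of the subspace found. This recursion also evaluates $F_n$ in polynomial time.

Suppose that $t$ is heavy and $\|u_t\|_{4,r}^n\le B$. Let $d_j$ be the distance from $u_t^{\otimes j}$ to the span of the coordinates of $F_j$. Its distance to the span of the coordinates of $G$ is $\|u_t\|_{2,r}d_{j-1}$, and $y_t$ is the coefficient vector of its projection. Therefore $d_j\le\|u_t\|_{2,r}d_{j-1}+\zeta$, and so $d_n\le nB\zeta$.

*Merging the pairs.* Concatenate the functions $F_n\,r^{\otimes n}/P_0$ over all pairs into a new function $G$, and put $U_t=Hv_t^{\otimes n}/P_0$. For every $f$ and every $q\ge1$,

$$\|fr^{\otimes n}/P_0\|_{q,P_0}\le S\|f\|_{q,r^{\otimes n}}.$$

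It follows that $\mathbb E_{P_0}\|G\|^2\le TS^4$. For tame $t$, choose a suitable $r$ for each $h$ and average over $h$. This shows that $\|U_t\|_{4,P_0}\le SB$, and that $\|U_t-c_0\cdot G\|_{2,P_0}\le SnB\zeta$ for some $c_0$ with $\|c_0\|\le B$.

Let $\bar G=G\,\mathbb I[\|G\|\le\Gamma]$. Replacing $G$ by $\bar G$ increases the approximation error by at most $SB(TS^4/\Gamma^2)^{1/4}$. Choose $\zeta$ and $\Gamma$ so that the total error is at most $\eta'=\eta/3$.

Put $\Sigma=\mathbb E_{P_0}\bar G\bar G^\top$, $y_t=\mathbb E_{P_0}[U_t\bar G]$ and $\lambda=(\eta'/B)^2$. The vector $c_1=(\Sigma+\lambda I)^{-1}y_t$ minimizes

$$\|U_t-c\cdot\bar G\|_{2,P_0}^2+\lambda\|c\|^2.$$

Comparison with $c_0$ shows that its approximation error is at most $\sqrt2\,\eta'$ and that $\|c_1\|\le2B$.

Take a new accuracy parameter $\zeta_1$. Apply compression to $\bar G$ with this accuracy, obtaining an orthogonal projection $\Pi$ of rank at most $T$. Sample from $P_0$ to obtain an empirical second-moment matrix $\hat\Sigma$ within $\zeta_1$ of $\Sigma$ in operator norm. Then

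$$\big\|(\hat\Sigma+\lambda I)^{-1}\Pi y_t-c_1\big\|\le\zeta_1(1+2B)/\lambda,$$

which we make at most $\eta'/\Gamma$.

Let $F$ and $c$ be the coordinates of $\Pi(\hat\Sigma+\lambda I)^{-1}\bar G$ and $\Pi y_t$ in an orthonormal basis of the range of $\Pi$, padded with zeros. Then $\|U_t-c\cdot F\|_{2,P_0}\le\eta$, which implies the stated bound. Finally, $\|F\|\le\Gamma/\lambda$ and $\|c\|\le\Gamma$. □

### 3.3 Extracting topics from the span

For distributions $\xi,p$ on $\Omega$, let

$$\chi(\xi,p)=\sum_x\xi(x)^4/p(x)^3.$$

Jensen's inequality gives $\log\chi(\xi,p)\ge3D(\xi\|p)\ge0$. Also, $\log\chi(\xi,p)$ is convex in $p$, because it is a log-sum-exp of convex functions.

We first show that a distribution on sequences which nearly dominates $\xi^{\otimes n}$ reveals $\xi$ through its next-word predictions.

**Lemma 5.** *Let $P$ be a distribution on $\Omega^n$ whose conditional probabilities $p_j(x\mid w_{<j})$ are all at least $\lambda>0$. Suppose that $K\ge1$ and*

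$$\sum_w\big(\xi^{\otimes n}(w)-KP(w)\big)_+\le\tfrac14\Big(\frac{\lambda}{2K}\Big)^3.\tag{4}$$

*Draw $w\sim P$ and put $p=\frac1n\sum_jp_j(\cdot\mid w_{<j})$. With probability at least $1/(64K^4)$, we have $\chi(\xi,p)^n\le32K^3$.*

*Proof.* Let $\rho_j=\xi^{\otimes j}(w_{\le j})/P(w_{\le j})$ and $\chi_j=\chi(\xi,p_j(\cdot\mid w_{<j}))\ge1$. Under $\xi^{\otimes n}$, the process $Y_j=\rho_j^3/\prod_{i\le j}\chi_i$ is a martingale with mean one. Stop it when $\rho_j$ first exceeds $2K$, and let $E$ be the event that this happens by time $n$.

Summing over the stopping prefixes gives $\xi^{\otimes n}(E)\ge2KP(E)$. Together with (4), this gives $\xi^{\otimes n}(E)\le\frac12(\lambda/(2K))^3$. The stopped value is at most $(2K/\lambda)^3$, so $E$ contributes at most $1/2$ to the mean.

Outside $E$ we have $Y_n\le8K^3/\prod_j\chi_j$. The paths outside $E$ with $\prod_j\chi_j>32K^3$ therefore contribute at most $1/4$. The remaining set $E'$ contributes at least $1/4$, so $\xi^{\otimes n}(E')\ge1/(32K^3)$.

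Since $\rho_n\le2K$ on $E'$, we get $P(E')\ge1/(64K^4)$. On $E'$, convexity gives $\chi(\xi,p)^n\le\prod_j\chi_j\le32K^3$. □

Next we construct such a distribution from a $T$-dimensional space. For $K_1\ge1$, put

$$K=12TK_1,\qquad \lambda=\frac1{(n+1)|\Omega|},\qquad \omega=\frac18\Big(\frac{\lambda}{2K}\Big)^3.\tag{5}$$

**Lemma 6.** *Let $P_0$ be as in Section 3.2, and let $F:\Omega^n\to[-B',B']^T$. There is a randomized procedure that returns a strictly positive distribution $p$, using time and evaluations of $F$ polynomial in $T,V,n,S,B',K_1$, with the following property. Suppose that $\xi$ is a distribution and that, for some $c\in[-B',B']^T$, the signed measure $\sigma=(c\cdot F)P_0$ satisfies*

$$\|\sigma\|_1\le2,\qquad \sum_w\big(\xi^{\otimes n}(w)-K_1\sigma(w)\big)_+\le\omega.\tag{6}$$

*Then $\chi(\xi,p)^n\le(40TK_1)^3$ with probability at least $1/(128K^4)$.*

*Proof.* Draw polynomially many samples from $P_0$. By Hoeffding's inequality and a net, with probability at least $3/4$ the empirical mean of $|c'\cdot F|$ is within $1$ of its expectation for every $c'\in[-B',B']^T$. Let $\mathcal C$ be the set of vectors in this cube whose empirical mean is at most $3$. It is a symmetric convex body containing $c$. Define

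$$\phi(w)=\max_{c'\in\mathcal C}c'\cdot F(w),\qquad R=\phi P_0.$$

We can evaluate $\phi\in[0,TB'^2]$ by linear programming, and $R\ge\sigma$.

For the analysis, choose $c_1,\dots,c_T\in\mathcal C$ with the largest absolute determinant. By Cramer's rule, every point of $\mathcal C$ is a combination of these vectors with coefficients in $[-1,1]$. Hence $\phi\le\sum_i|c_i\cdot F|$, and so $|R|\le4T$.

Let $R_j$ be the marginal of $R$ on the first $j$ words. It is the average over $r\in\mathcal R$ of

$$r^{\otimes j}(w)\ \mathbb E_{y\sim r^{\otimes(n-j)}}\phi(w,y).$$

For each $(r,j)$, draw $s$ suffixes once, and use them in place of this expectation for all $w$. The resulting function $\hat R_j$ satisfies $\mathbb E\|\hat R_j-R_j\|_1\le TB'^2/\sqrt s$. For polynomial $s$, with probability at least $3/4$,

$$\sum_j\|\hat R_j-R_j\|_1\le\omega/(2K_1).$$

Let $\hat p_j(\cdot\mid w)$ be proportional to $\hat R_j(w,\cdot)$, or uniform if that vector is zero. Let $\hat P$ be the distribution with these conditionals. The triangle inequality gives $\|R_{j-1}\hat p_j-R_j\|_1\le2\|\hat R_j-R_j\|_1$. Telescoping, we obtain $\big\||R|\hat P-R\big\|_1\le\omega/K_1$.

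Mix each $\hat p_j$ with the uniform distribution, giving the latter weight $1/(n+1)$. The resulting distribution $P$ has conditionals at least $\lambda$, and $P\ge\hat P/3$. Thus $KP\ge K_1|R|\hat P$, and the left side of (4) is at most $2\omega$. Apply Lemma 5, noting that $32\cdot12^3\le40^3$. □

### 3.4 Locating the prominent words

We now alternate the preceding steps. A reference tells us how to thin the documents, and the thinned documents give us a better reference.

**Theorem 7.** *Assume (2). Using an affordable amount of time and data, and without knowing $A$, one can compute a list $\mathcal L$ of distributions on $[V]$ with the following property. If $A\le N$, then with probability at least $0.98$ every heavy topic has a decomposition $\psi_t=\varphi_t+f_t$ into nonnegative vectors such that*

$$f_t\le2\delta^2(1+A)\hat p,\qquad D(\varphi_t\|\kappa_tq_t)=O(\delta)$$

*for some $q_t\in\mathcal L$ and $\kappa_t\in[0,3]$.*

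*Proof.* Suppose first that we are given $\hat A\in[A,A+1]$, accurate enough for all the queries below. Put $b=(1+\hat A)\hat p$, and define the *prominent words* of topic $t$ by

$$\Omega_t=\{*\}\cup\{x\in[V]:\psi_t(x)\ge\delta^2b(x)\}.$$

Let $\xi_t$ be $v_t$ conditioned on $\Omega_t$, so that $v_t\le\xi_t\le2v_t$ on $\Omega_t$. To a reference $r$, associate the thinning

$$h_r(x)=\min\Big(1,\frac{r(x)}{\delta^3b(x)}\Big),\qquad x\in[V].$$

Since $\sum_t\alpha_t\psi_t\le2b$, its load is at most $2\delta^{-3}$, and the maximum of two such thinnings has load at most $4\delta^{-3}$. Every query below has order $O(\delta^{-1}\log T)$, which is at most $N$ by (2). Thus the quantity $W$ in Lemma 3 is affordable.

*Coarse rounds.* For $n=2,4,8,\dots$, we compute a list of $(T2^n)^{O(1)}$ references in which every heavy $t$ has a member $r_t$ with

$$\chi(\xi_t,r_t)\le8(40T)^{3/n}.\tag{7}$$

We stop at the first $n\ge3\log_2(40T)$, when the right side is at most $16$. The initial list contains only the uniform distribution, for which $\chi\le|\Omega|^3$. At the start of round $n$, the previous list $\mathcal R'$ therefore has members $r_t$ for which $\chi_t:=\chi(\xi_t,r_t)$ satisfies the affordable bound

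$$\chi_t^n\le8^n(40T|\Omega|)^6.$$

Apply Lemma 4 with

$$\mathcal H=\{h_r:r\in\mathcal R'\},\qquad \mathcal R=\{(r+r')/2:r,r'\in\mathcal R'\}.$$

To check tameness for $h_r$, use $\tilde r=(r+r_t)/2$. Outside $\Omega_t$ we have $h_rv_t/\tilde r\le\psi_t/(\delta^3b)\le1/\delta$. On $\Omega_t$ we have $h_rv_t\le\xi_t$ and $\tilde r\ge r_t/2$. Hence

$$\|h_rv_t/\tilde r\|_{4,\tilde r}^4\le\delta^{-4}+8\chi_t.\tag{8}$$

Every heavy topic is thus tame for an affordable $B$.

We now undo the thinning where it is not too severe. Multiply the function $F$ from Lemma 4 by $\min(K_0,1/H)$, with $K_0$ to be chosen. The resulting measure $\sigma$ for topic $t$ is within $K_0\eta$, in $\ell_1$, of $\min(K_0H,1)\,v_t^{\otimes n}$. The latter has mass at most one, and it equals $v_t^{\otimes n}$ wherever $1/H\le K_0$.

On $\Omega_t$ we have $1/h_{r_t}\le1+\xi_t/r_t$. Therefore $\mathbb E_{\xi_t}[1/h_{r_t}]\le1+\chi_t^{1/3}\le2\chi_t$. Since $H\ge h_{r_t}^{\otimes n}/|\mathcal R'|$ and $\xi_t\le2v_t$, Markov's inequality gives

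$$\sum_w\big(\xi_t^{\otimes n}(w)-2^n\sigma(w)\big)_+\le\frac{|\mathcal R'|(2\chi_t)^n}{K_0}+2^nK_0\eta.$$

Choose first $K_0$ and then $1/\eta$, both affordable, so that (6) holds with $K_1=2^n$.

Run the procedure of Lemma 6 independently $O(K^4\log(Tn))$ times. Except with probability $1/(500n)$, the outputs satisfy (7) for all heavy topics. Neither the length of the new list nor the bound (7) depends on the previous list, so the costs do not compound over the rounds.

*Fine round.* Put $n=\lceil3\delta^{-1}\log(40T)\rceil$. For each reference $r$ in the last coarse list, apply Lemma 4 with $\mathcal H=\{h_r\}$ and $\mathcal R=\{r\}$. By (8), the topics with $r_t=r$ are tame for an affordable $B$.

For such a topic, let $Z=|h_rv_t|\in[1/2,1]$. Take $K_1=1$ and $\eta=2^{-n}\omega$. After dividing the coefficient vector by $Z^n$, condition (6) holds for $\xi=h_rv_t/Z$. Run the procedure of Lemma 6 a further $T^{O(1)}$ times for each $r$. Except with probability $1/500$, every heavy $t$ then has an output $p$, for $r=r_t$, with

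$$D(h_rv_t/Z\,\|\,p)\le\tfrac13\log\chi(h_rv_t/Z,p)\le\delta.\tag{9}$$

For each $r$ and each of its outputs $p$, restrict $p+\delta r$ to $[V]$, normalize it, and put it in $\mathcal L$.

*The decomposition.* Fix a heavy $t$ with its $r,p,Z$, and restrict all vectors to $[V]$. Split $(1-h_r)\psi_t$ into its part $e_t$ on $\Omega_t$ and its part $f_t$ outside $\Omega_t$. Then $f_t\le\delta^2b\le2\delta^2(1+A)\hat p$. Put

$$\varphi_t=h_r\psi_t+e_t,\qquad \kappa_tq_t=2Z(p+\delta r).$$

By (9), $D(h_r\psi_t\|2Zp)\le2\delta$. On the support of $e_t$ we have $r<\delta^3b\le\delta\psi_t$ and $\psi_t\le2\xi_t$. Summing over that support and using $\log s\le s$,

$$D(e_t\|2Z\delta r)\le2\delta+\sum\frac{\psi_t^2}{\delta r}\le2\delta+\delta\sum\frac{\psi_t^4}{r^3}\le2\delta+16\delta\,\chi(\xi_t,r)\le258\delta.$$

Adding the two bounds gives $D(\varphi_t\|\kappa_tq_t)=O(\delta)$.

*Unknown $A$.* All inverse tolerances are affordable and fixed in advance. By Lemma 3, a grid in $(0,N]$ of affordable size therefore contains a suitable $\hat A$. Run the algorithm for every grid point and take the union of the lists. Its running time is bounded whatever answers the queries return. For the suitable grid point, we give the queries and the estimates in Lemma 4 a total failure probability of at most $0.01$. □

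## 4 Selecting the model

The list $\mathcal L$ is long and mostly spurious, and it says nothing about the non-prominent parts $f_t$. In this section we show that those parts can be replaced by one fixed background vector. We then learn this vector while selecting a short sublist.

### 4.1 Few candidates explain each document

Condition on the list, and assume that the conclusion of Theorem 7 holds if $A\le N$.

**Lemma 8.** *There is a fixed vector $f^*\ge\delta/V$, and for each $\theta$ a set $J(\theta)$ of heavy topics, such that*

$$\mu^*=f^*+\sum_{t\in J(\theta)}\theta_t\kappa_tq_t$$

*satisfies $|\mu^*|\le5$, $\ \mathbb E|J(\theta)|\le2\tau$ and $\mathbb E\,D(\mu\|\mu^*)=O(\delta)$. If $A>N$, the set $J(\theta)$ is empty.*

*Proof.* We use the inequality $1-(1-s)^N\ge\frac12\min(1,Ns)$ for $s\in[0,1]$. We also use the following consequence of (2). If $g$ is a random vector with $0\le g\le1$ and $\mathbb E|g|\le4\tau/N$, then

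$$\mathbb E\,D(g\|2\delta\hat p)\le2\delta+\mathbb E|g|\log(V/\delta)=O(\delta).\tag{10}$$

Suppose that $A\le N$. The first inequality gives $\sum_t\mathbb E\min(1,N\theta_t)\le2\tau$. Let $J(\theta)$ consist of the heavy topics with $\theta_t\ge1/N$, so that $\mathbb E|J(\theta)|\le2\tau$. Write

$$\mu=\sum_{t\in J(\theta)}\theta_t\varphi_t+f_\theta+g,\qquad f_\theta=\sum_{t\text{ heavy}}\theta_tf_t.$$

The remainder $g$ comes from topics that are not heavy or that have $\theta_t<1/N$. Hence $\mathbb E|g|\le(1+2\tau)/N$.

Put $f^*=\mathbb Ef_\theta+3\delta\hat p$. The Dirichlet covariance formula and Theorem 7 give

$$\mathrm{Var}\,f_\theta(x)\le\frac1{A+1}\sum_{t\text{ heavy}}a_tf_t(x)^2\le2\delta^2\,\hat p(x)\,\mathbb E\mu(x).$$

Therefore

$$\mathbb E\,D(f_\theta\,\|\,\mathbb Ef_\theta+\delta\hat p)\le\sum_x\frac{\mathrm{Var}\,f_\theta(x)+\delta^2\hat p(x)^2}{\delta\hat p(x)}\le3\delta.$$

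The claim follows by adding this bound, (10), and $\sum_{t\in J(\theta)}\theta_tD(\varphi_t\|\kappa_tq_t)=O(\delta)$.

Suppose instead that $A>N$. Topic $t$ is absent from a document with probability $\prod_{i=0}^{N-1}(1-\alpha_t/(A+i))\le(1-a_t/2)^N$. Hence $\sum_t\min(1,Na_t)\le4\tau$. The set $I=\{t:a_t\ge1/N\}$ thus has at most $4\tau$ members, and the other topics have expected total weight at most $4\tau/N$.

Put $f^*=\sum_{t\in I}a_t\psi_t+2\delta\hat p$. The topics outside $I$ are handled by (10). Those in $I$ contribute at most

$$\sum_{t\in I}\mathbb E(\theta_t-a_t)^2/a_t\le4\tau/(A+1)=O(\delta).$$

In both cases $|\mu^*|\le4+3\delta\le5$. □

### 4.2 Sparse mixtures suffice for inference

The following inequality bounds the benefit of a mixture by the benefits of its separate components. We use it for both inference and selection.

**Lemma 9.** *If $Y_j\ge0$ and $\delta_j>0$, then $\ 1+\log\sum_jY_j\le\sum_j(1+1/\delta_j)\log(1+\delta_jY_j)$.*

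*Proof.* Put $Y=\sum_jY_j$ and $\Delta=\sum_j(1+\delta_j)Y_j/(1+\delta_jY_j)$. The $j$th term of $\Delta$ is a weighted average of $Y_j$ and $1$, so $\Delta\ge\min(Y,1)$. Since $\log(1+s)\ge s/(1+s)$, the right side of the claim is at least $\Delta$. This settles the case $Y\le1$, because $Y\ge1+\log Y$.

When all the $Y_j$ are scaled together, the derivative of the right side with respect to $\log Y$ is $\Delta$. It is at least one for $Y\ge1$, so the inequality persists. □

For topics $q_1,\dots,q_M$ with $M\ge2$, one of them uniform, our online rule is the Soft-Bayes update of Orseau et al. [2017]. Start with uniform weights $\pi$, and put $\beta=\log M/(\delta N)$. Predict word $i$ by $\hat\mu_i=\sum_j\pi_jq_j$, and then update

$$\pi_j\leftarrow\pi_j\,\frac{1+\beta y_{ij}}{1+\beta},\qquad y_{ij}=\frac{q_j(w_i)}{\hat\mu_i(w_i)}.\tag{11}$$

**Lemma 10.** *Let $\nu$ be a mixture of $s$ of these topics. On every document, both the rule (11) and the LDA model with hyperparameters $1/M$ have total log-loss at most*

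$$-\sum_i\log\nu(w_i)+\delta N+2\delta^{-1}s\log(MN).$$

*Proof.* Write $\nu=\sum_j\vartheta_jq_j$. In the LDA model, an assignment of the words to these $s$ topics, with counts $n_j$, has prior probability

$$\frac{\prod_j(1/M)_{n_j}}{N!}\ge(MN)^{-s}\,\frac{\prod_jn_j!}{N!}\ge(MN)^{-s}\prod_j\vartheta_j^{n_j}.$$

The last step holds because a multinomial probability is at most one. Summing over assignments shows that the document has probability at least $(MN)^{-s}\prod_i\nu(w_i)$.

The weights in (11) always sum to one, so $\sum_i\log(1+\beta y_{ij})\le\log M+N\beta$ for every $j$. Apply Lemma 9 on the support of $\vartheta$, with $Y_j=\vartheta_jy_{ij}$ and $\delta_j=\beta/\vartheta_j$, and sum over $i$. This gives

$$N+\sum_i\log\frac{\nu(w_i)}{\hat\mu_i(w_i)}\le\Big(s+\frac1\beta\Big)(\log M+N\beta)=N+\delta N+s\Big(1+\frac1\delta\Big)\log M.\qquad\square$$

### 4.3 Greedy selection

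Draw $Q$ fresh documents, where $Q$ is a sufficiently large polynomial in $T,V,N$. We maintain a common background $f\ge0$ and, for each document $d$, a set $J_d\subseteq\mathcal L$ and a vector $\nu_d=f+\sum_{q\in J_d}c_{dq}q$ with nonnegative coefficients. The objective is

$$\Phi(\nu)=\frac1Q\sum_{d=1}^Q\Big(\frac1N\sum_{i=1}^N\log\nu_d(w_{di})-|\nu_d|\Big).$$

To *refit* is to maximize this concave function over $f$ and the coefficients, to within $\delta^2$ and without decreasing it, and then to rescale so that the average of $|\nu_d|$ is one. The rescaling cannot decrease $\Phi$.

A *move* chooses $q\in\mathcal L$ and $I\subseteq[Q]$. For each $d\in I$, it inserts $q$ into $J_d$ and adds a nonnegative multiple of $q$ to $\nu_d$. Its *gain* is the increase in $\Phi$, and its *price* is $1/T+|I|/(Q\tau')\le2$.

> Set $f$ to the uniform distribution and every $J_d$ to $\emptyset$. Refit.
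>
> **while** the total price paid is less than $16\delta^{-1}\log(L/\delta)$ **do**
>
> &emsp; Make a move of nonnegative gain whose ratio of gain to price is within $\delta^2/16$ of the best. Refit.
>
> **end while**
>
> Round each coordinate of $f$ up to a positive multiple of $\delta/V$.
>
> **return** $\bigcup_dJ_d$, together with $f/|f|$ and the uniform distribution.

The moves can be found efficiently. For each $q$ and $d$, finding the best multiple is a one-dimensional concave problem. For each $q$ and each size of $I$, the best set consists of the documents with the largest gains.

The total price is at most $18\delta^{-1}\log(L/\delta)$. The number $M$ of topics returned and the average sparsity therefore satisfy

$$M\le M_0:=2+18\delta^{-1}T\log(L/\delta),\qquad \frac1Q\sum_d|J_d|\le\frac{18\delta^2N}{L}.\tag{12}$$

*Proof of Theorem 1.* Run the algorithm of Theorem 7 and then the greedy algorithm. The cost is affordable, and (12) bounds the number of topics. It remains to bound the perplexity.

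*The comparison solution.* Let $\theta_d$ be the topic distribution of document $d$, and let $\mu_d^*$ be given by Lemma 8. The quantity $-\Phi(\mu^*)-1$ is an average of independent variables with range $O(L)$ and mean $\log\mathrm{OPT}+\mathbb E\,D(\mu\|\mu^*)$. By Hoeffding's inequality, with probability $0.99$,

$$-\Phi(\mu^*)-1\le\log\mathrm{OPT}+O(\delta),\qquad \frac1Q\sum_d|J(\theta_d)|\le3\tau.\tag{13}$$

*Progress.* After any refit, let $\mathrm{gap}=\Phi(\mu^*)-\Phi(\nu)$. Since $\Phi\le-1$ always, the initial gap is at most $\log V\le L$.

For each topic $t$ that occurs in some $J(\theta_d)$, consider the move that adds $\delta\theta_{dt}\kappa_tq_t$ to every such document. Let $\gamma_t$ be its gain. By (2) and (13), these moves have total price at most $4$. Also, adding $\delta f^*$ to the background gains at most $\delta^2$, because we have just refitted.

At each word, apply Lemma 9 to the components of $\mu_d^*/\nu_d$, with every $\delta_j=\delta$. Average over words and documents, using $|\mu_d^*|\le5$ and the normalization of $\nu$. We obtain

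$$\mathrm{gap}\le5\delta+\Big(1+\frac1\delta\Big)\Big(\delta^2+\sum_t\gamma_t\Big).$$

If $\mathrm{gap}>8\delta$, then $\sum_t\gamma_t\ge\delta(\mathrm{gap}-7\delta)/2$, so some move has ratio at least $\delta(\mathrm{gap}-7\delta)/8$. The chosen move has ratio at least half of this. If its price is $u$, it multiplies $\mathrm{gap}-7\delta$ by at most $e^{-\delta u/16}$. The gap never increases, so at termination

$$\mathrm{gap}\le8\delta.\tag{14}$$

*Generalization.* Put $\rho=2\log(M_0N)/(\delta N)$, which is $O(L/(\delta N))$ by (2). For a possible output $\mathcal D$, define

$$\mathrm{cost}_{\mathcal D}(\mathbf w)=\min_\nu\Big(-\frac1N\sum_i\log\nu(w_i)+\rho\,s(\nu)\Big),$$

where $\nu$ ranges over mixtures of $\mathcal D$ and $s(\nu)$ is the number of topics used. Since $\mathcal D$ contains the uniform distribution, the cost lies in $[0,\log V+\rho]$.

For the actual output, take $\nu$ to be $\nu_d$ after rounding the background and normalizing. Rounding adds at most $\delta$ to the mass and decreases no coordinate. Using $\log s\le s-1$ and (12)–(14), the average cost on the training documents is at most

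$$-\Phi(\nu)-1+\delta+\rho\Big(1+\frac{18\delta^2N}{L}\Big)\le\log\mathrm{OPT}+O(\delta).$$

There are at most $(|\mathcal L|+1)^{M_0}(V/\delta+2)^V$ possible outputs, and $\mathcal L$ is independent of the $Q$ documents. The logarithm of this count is polynomial in $T,V,N$, because $1/\delta\le N$. By Hoeffding's inequality and a union bound, with probability $0.99$ every possible output has expected cost within $\delta$ of its training cost.

By Lemma 10, both the LDA model and the online rule have expected log-loss per word at most $\mathbb E\,\mathrm{cost}_{\mathcal D}+\delta\le\log\mathrm{OPT}+O(\delta)$. For a small enough constant $c$, this is at most $\log\mathrm{OPT}+\log(1+\epsilon)$. The failure probabilities sum to less than $0.1$. □

## 5 Discussion

We have shown that a corpus drawn from an LDA model can be fitted to within any fixed factor $1+\epsilon$ of optimal perplexity in polynomial time, provided that its documents satisfy (1). The number of topics per document, which governs the exponent of the exact inference algorithm of Sontag and Roy [2011], here governs only the required document length. There is no conflict with their hardness results, since we never compute a MAP assignment or sample from the LDA posterior.

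The closest earlier result for arbitrary topics is that of Li et al. [2015]. They learn the distribution of $\mu$ in transportation distance, under any prior, from documents of length $\mathrm{poly}(T/\epsilon)$, of which they need $(T/\epsilon)^{O(T)}$. We use the Dirichlet prior and a predictive criterion. In return, the cost is polynomial in $T$, and the documents may be far shorter than $T$. Arora et al. [2016] give inference guarantees for short documents when the topics are known and well-conditioned. Bhaskara and Tai [2019] give assumption-free guarantees for dictionary learning under squared error, with the vectors fully observed.

Several of our ingredients come from earlier work. Identity (3) extends the corrected moments of Anandkumar et al. [2012] to all orders. The recursive projection in Lemma 4 is the implicit moment technique of Liu and Li [2022] and Diakonikolas and Kane [2024], which is related to the tensor-train decomposition [Oseledets, 2011]. Covers and truncated polynomial approximations also appear in the recent polynomial-time density estimator for spherical Gaussian mixtures of Do and Dao [2026].

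The averaging of predictions in Lemma 5 follows a standard argument for KL divergence [Yang and Barron, 1999]. The determinant argument in Lemma 6 is Auerbach's, as used for sensitivity bounds by Langberg and Schulman [2010]. The online part of Lemma 10 is a form of the regret bound of Orseau et al. [2017]. Section 4.3 builds on greedy mixture estimation [Li and Barron, 2000] and dictionary selection [Krause and Cevher, 2010]. Our main addition is the localization to prominent words, which removes the Dirichlet concentration from the exponent and, by Lemma 8, loses almost nothing in perplexity.

Several questions remain. First, Theorem 2 concerns the oracle. For documents shorter than (1) allows, it may still be possible to match the perplexity of the true model efficiently. Second, our polynomial has a large degree that grows with $1/\epsilon$, so the algorithm is not practical as it stands. Third, we do not know whether exactly $T$ topics suffice, and we make no claim that the returned topics are the true ones. Finally, the Dirichlet assumption enters Theorem 1 only through Lemmas 3 and 8. It would be interesting to know which correlated priors admit analogues of these two lemmas.
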